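# Higher-Order Complexity of Multiobjective Symmetric Dual Programs over Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Wolfe type symmetric dual programs over cones with $k\ge 2$ objectives and support functions. The kernel is cone-convex–concave, its derivatives up to order $r+1$ are bounded on the unit ball, and each weighted problem has a saddle point there. The dimension is unrestricted. We prove that, up to logarithmic factors,
$$\varepsilon^{-(k-1)-2/(3r-1)}$$
evaluations of order $r$ in the unit ball are necessary and sufficient to find all weighted optimal values within $\varepsilon$. The lower bound holds for randomized algorithms. It already holds for computing the least weighted value, and for deciding whether one given feasible point is efficient or can be improved by $\varepsilon$ in every objective. Thus higher order, with the corresponding smoothness, lowers the exponent, but no order removes the factor $\varepsilon^{-(k-1)}$ of an exhaustive search over the weights.

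*2020 Mathematics Subject Classification.* 90C29; 49N15; 90C60

*Keywords.* Multiobjective programming, Symmetric duality, Higher-order methods, Self-duality, Oracle complexity

## 1. Introduction

Symmetric duality goes back to Dorn [6] for quadratic programs. Dantzig et al. [5] derived a symmetric pair from a convex–concave kernel, and Bazaraa and Goode [3] placed the variables in cones. Mond and Cottle [15] obtained self-dual programs from skew-symmetric kernels. Multiobjective pairs over cones were studied by Suneja et al. [23] and, at second order, by Gupta and Kailey [9].

Higher-order duals were introduced by Mangasarian [14]. Kailey and Sonali [12] proved duality theorems for a higher-order multiobjective symmetric pair with support functions. Like much of this literature, they motivate higher order by its computational advantage in bounding optimal values. Duality theorems do not measure that advantage. Moreover, the weight vector in [12] is a decision variable, and strong duality there starts from a point already known to be weakly efficient. This raises two questions. How much work can derivatives of order $r$ save on such programs? How hard is it to recognize an efficient point?

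For a single weight, one has a convex–concave saddle problem. Its first-order complexity is of order $1/\varepsilon$, by Nemirovski [18] and Ouyang and Xu [20]. At second order, Monteiro and Svaiter [16] obtained the exponent $2/3$, and Chen et al. [4] obtained $4/7$. Recently, Li et al. [13, Theorem 3.5] proved a near-optimal lower bound for the duality gap, with exponent $2/(3r-1)$ at every order $r\ge2$. These results concern one scalar problem. For ordinary multiobjective minimization, the optimal value is concave in the weights, and convex approximation leads to the exponent $(k-1)/2$; see Dudley [8]. The value of a symmetric pair need not be concave.

In this paper we show that, for convex–concave kernels under the normalization of Definition 3.1 and in unrestricted dimension, the exponent for the multiobjective pair is
$$\kappa=k-1+\frac{2}{3r-1}\qquad(k\ge2,\ r\ge1).$$
The main contribution is the lower bound, Theorem 4.1. It also applies to recognizing an efficient point, even one that is feasible for both programs with equal objective vectors. The upper bound comes from solving on a grid of weights. We include a short proof of the single-weight rate, and claim no novelty for that rate.

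For the lower bound we hide independent hard problems at weights about $\varepsilon$ apart. The difficulty is to prevent one evaluation from exploring many of them. Neighbouring weights change the payoff by only $O(\varepsilon)$, so switching between the hidden problems must also cost $O(\varepsilon)$. Lemma 4.1 constructs a hard self-dual problem with such a switch, and Lemma 4.2 lets the weights operate it.

Several ingredients are borrowed. Maxima of affine functions with decreasing offsets belong to the method of Nemirovski and Yudin [19]. Random orthonormal directions are used as in [24]. Smoothing by envelopes and by convolutions appears in [10] and [1, 7]. The matrix underlying (7) is that of the classical game of naming the larger number, which was used for lower bounds in [25].

## 2. Notations and preliminaries

Vectors carry the Euclidean norm $|\cdot|$, and derivatives $\nabla^j$ carry the operator norm. We write $B$ for the closed unit ball, $e_j$ for a coordinate vector and $\mathbf 1$ for a vector of ones. Fix integers $k\ge2$ and $r\ge1$, and a closed convex pointed cone $K$ with $R^k_+\subseteq K\subset R^k$. Positive constants $c,C$ depend only on $K$ and $r$, and may change from line to line.

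**Definition 2.1.** The positive polar of a cone $\Gamma$ is $\Gamma^*=\{z: z^Tx\ge0\text{ for all }x\in\Gamma\}$. The support function of a compact convex set $E$ is $S(x|E)=\max_{w\in E}w^Tx$. The sets of weights are
$$\Lambda=\{\lambda\in K^*:\lambda^T\mathbf 1=1\},\qquad \Lambda^\circ=\Lambda\cap\operatorname{int}K^*.$$

The set $\Lambda$ lies in the unit simplex. The set $\Lambda^\circ$ is dense in $\Lambda$, and is nonempty and open in the hyperplane $\lambda^T\mathbf 1=1$.

**Definition 2.2.** A kernel $f:R^n\times R^m\to R^k$ is *$K$-convex–concave* if $f_\lambda=\lambda^Tf$ is convex in $x$ and concave in $y$ for every $\lambda\in\Lambda$. It is *skew-symmetric* if $n=m$ and $f(x,y)=-f(y,x)$.

We use three standard facts.

(F1) If $A$ is maximal monotone and $\eta>0$, then $\mathcal R=(I+\eta A)^{-1}$ is single valued, is defined everywhere, and satisfies
$$|\mathcal Rz-\mathcal Rz'|^2+|(z-\mathcal Rz)-(z'-\mathcal Rz')|^2\le|z-z'|^2.$$
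A strongly monotone maximal monotone operator has a unique zero [2].

(F2) For a finite convex–concave function $W(u,u')$, the operator $(\partial_uW,\partial_{u'}(-W))$ is maximal monotone [21].

(F3) Every finite square matrix $H$ with $H_{ij}=1/(j-i)$ for $i\ne j$ and $H_{ii}=0$ has norm at most $\pi$. This is Hilbert's inequality [17].

**Lemma 2.1.** *Let $W$ be finite and convex–concave on $R^N\times R^N$, and define its envelope by*
$$V(z,z')=\min_u\max_{u'}\big\{W(u,u')+|u-z|^2-|u'-z'|^2\big\}.\tag{1}$$

(i) *Problem (1) has a unique saddle point $(u,u')$. The function $V$ is convex–concave, and its gradient $(2(z-u),-2(z'-u'))$ is $2$-Lipschitz.*

(ii) *For $\rho>0$ there is a random vector $\Xi$, with independent identically distributed coordinates in $[-\rho,\rho]$ and with law not depending on $W$, such that $w=\mathbb E\,V(\cdot+\Xi)$ is $C^\infty$ and*
$$\|\nabla^jw\|\le C\rho^{2-j}\qquad(2\le j\le r+1).$$
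*The constant does not depend on $N$.*

*Proof.* (i) By (F1) and (F2), $(u,u')$ is a resolvent evaluated at $(z,z')$, and $(z-u,z'-u')$ is nonexpansive in $(z,z')$. Formula (1) shows convexity in $z$. Interchanging min and max shows concavity in $z'$. Freezing $u$ gives a quadratic majorant of $V(\cdot,z')$ that touches it at $z$. This identifies the gradient in $z$, and the other variable is treated likewise.

(ii) Choose a smooth $\psi$ supported in $[-1,1]$ with $\int\psi^2=1$. Let $\Phi$ be the product of $2N$ copies of the density $\psi^2$, rescaled to $[-\rho/r,\rho/r]$. Under $\Phi$, the variables $\partial_i\Phi/\Phi$ are independent and centred, with variance $4(r/\rho)^2\int\psi'^2$. Hence every derivative of $\Phi$ in a unit direction has $L^1$ norm at most $C/\rho$.

Let $\Xi$ be a sum of $r$ independent vectors with density $\Phi$. In $w=V*\Phi*\cdots*\Phi$, where we take $\psi$ even, put two weak derivatives on $V$ and one on each of $j-2$ other factors. □

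## 3. Problem Formulation

Let $C_1\subseteq R^n$ and $C_2\subseteq R^m$ be closed convex cones with nonempty interiors. Let $E\subset R^n$ and $D\subset R^m$ be nonempty compact convex sets.

**Primal Problem (PP)**
$$K\text{-minimize}\quad P=f(x,y)+\big[S(x|E)-y^T\nabla_yf_\lambda(x,y)\big]\mathbf 1$$
$$\text{subject to}\quad z-\nabla_yf_\lambda(x,y)\in C_2^*,\quad z\in D,\quad x\in C_1,\quad\lambda\in\Lambda^\circ.$$

**Dual Problem (DP)**
$$K\text{-maximize}\quad Q=f(u,v)-\big[S(v|D)+u^T\nabla_xf_\lambda(u,v)\big]\mathbf 1$$
$$\text{subject to}\quad w+\nabla_xf_\lambda(u,v)\in C_1^*,\quad w\in E,\quad v\in C_2,\quad\lambda\in\Lambda^\circ.$$

A feasible point of (PP) with objective $\bar P$ is *efficient* if no feasible point has $\bar P-P\in K\setminus\{0\}$. It is *$\varepsilon$-dominated* if some feasible point has $P\le\bar P-\varepsilon\mathbf 1$ componentwise. Put
$$L_\lambda(x,y)=f_\lambda(x,y)+S(x|E)-S(y|D).$$

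**Definition 3.1.** The pair is *admissible of order $r$* if

(i) $f$ is $K$-convex–concave and of class $C^{r+1}$;

(ii) $\|\nabla^jf_i\|\le1$ on $B\times B$ for $0\le j\le r+1$ and $1\le i\le k$, and $E,D\subseteq B$;

(iii) for every $\lambda\in\Lambda$, the function $L_\lambda$ has a saddle point over $C_1\times C_2$ that lies in $B\times B$.

We denote the saddle value by $\phi(\lambda)$. By (ii) and (iii),
$$|\phi(\lambda)-\phi(\lambda')|\le\|\lambda-\lambda'\|_1.\tag{2}$$
Put $\phi_*=\min_\Lambda\phi$. The following standard fact relates these numbers to the programs.

**Theorem 3.1.** *(Weighted Duality) For an admissible pair and fixed $\lambda\in\Lambda^\circ$,*
$$\min\lambda^TP=\phi(\lambda)=\max\lambda^TQ.$$
*In particular, $\phi_*$ is the infimum of $\lambda^TP$ over all feasible points of (PP).*

*Proof.* For a feasible point of (PP) and any $y'\in C_2$, concavity gives
$$L_\lambda(x,y')\le\lambda^TP+y'^T(\nabla_yf_\lambda(x,y)-z)\le\lambda^TP.$$
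Hence $\lambda^TP\ge\phi(\lambda)$. At a saddle point $(x,y)$, the optimality condition in $y$ supplies $z\in D$ such that $z^Ty=S(y|D)$, and such that $z-\nabla_yf_\lambda$ lies in $C_2^*$ and is orthogonal to $y$. This gives equality. The dual statement is symmetric, and the last assertion follows from (2). □

**Remark 3.1.** The programs of [12] add correction terms $h_i(x,y,p_i)$ and $g_i(u,v,q_i)$ to this pair. Suppose that these terms, and their gradients in $p_i,q_i$, vanish at $p_i=0$, $q_i=0$. Suppose also that the hypotheses of [12, Theorem 3.1] hold for all feasible points. The proof of that theorem gives weighted weak duality, and the optimal points above remain feasible. So the higher-order programs have the same weighted values $\phi(\lambda)$, and the issue is the work needed to find them.

**Definition 3.2.** An *evaluation of order $r$* returns $\nabla^jf(x,y)$ for $0\le j\le r$, including mixed derivatives, at a chosen point of $B\times B$. An algorithm knows $K,C_1,C_2,E,D$ and learns about $f$ only through evaluations. Its cost is the worst-case number of evaluations, and other computation is free. A randomized algorithm must succeed with probability at least $2/3$ on every instance.

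For the upper bound we combine Taylor steps [16], projection onto a separating half-space [22] and anchoring [11]. Fix an admissible pair and $\lambda\in\Lambda$. Put
$$Z=(C_1\cap B)\times(C_2\cap B),\qquad F=(\nabla_xf_\lambda,-\nabla_yf_\lambda),\qquad A=F+\partial\Psi,$$
where $\Psi(x,y)=S(x|E)+S(y|D)$ on $Z$ and $\Psi=+\infty$ elsewhere. The operator $A$ is maximal monotone, and $Z$ has diameter less than $3$.

**Lemma 3.1.** *Let $0<\omega\le\delta\le1$, $\eta=\delta^{1-r}/2$ and $\bar z=(I+\eta A)^{-1}b$. Starting from any point at distance $\Delta$ from $\bar z$, one can find a point of $Z$ within $\omega$ of $\bar z$ using at most $C(\Delta^2/\delta^2+\log(2/\omega))$ evaluations. The number $\Delta$ need not be known.*

*Proof.* Project the starting point onto $Z$. At the current point $z$, let $F_z$ be the Taylor polynomial of $F$ of degree $r-1$. For $z'\in Z$,
$$|F(z')-F_z(z')|\le|z'-z|^r,\qquad\|\nabla F(z')-\nabla F_z(z')\|\le|z'-z|^{r-1}.$$
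Thus $z'\mapsto F_z(z')+2|z'-z|^{r-1}(z'-z)$ is continuous and monotone on $Z$. There is therefore a unique $z^+\in Z$ with
$$0\in\eta(F_z+\partial\Psi)(z^+)+z^+-b+M(z^+-z),\qquad s=|z^+-z|,\quad M=(s/\delta)^{r-1}.$$
A second evaluation gives
$$g=\eta(F-F_z)(z^+)-M(z^+-z)\in\eta Az^++z^+-b,$$
and $|g+M(z^+-z)|\le Ms/2$. Strong monotonicity yields $g^T(\bar z-z^+)\le0$ and $|z^+-\bar z|\le|g|$. In particular,
$$|z-\bar z|\le 5s/2\quad\text{if }s\le\delta.\tag{3}$$
If $s\le\omega/3$, return $z$.

Otherwise project $z$ onto the half-space $\{z':g^T(z'-z^+)\le0\}$, and then onto $Z$. Since $g^T(z-z^+)\ge Ms^2/2$ and $|g|\le3Ms/2$, the first projection moves $z$ by at least $s/3$. So $|z-\bar z|^2$ falls by at least $s^2/9$.

At most $9\Delta^2/\delta^2$ steps have $s>\delta$. By (3), every other nonfinal step multiplies $|z-\bar z|^2$ by at most $56/57$. At such a step $\omega/9<|z-\bar z|\le3$, which bounds their number. □

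**Lemma 3.2.** *For $0<\varepsilon\le1/2$, the number $\phi(\lambda)$ can be found within $\varepsilon$ using at most $C\varepsilon^{-2/(3r-1)}\log^2(1/\varepsilon)$ evaluations.*

*Proof.* We use stages $N=2,4,\dots,N_*$ and the tolerance $\omega=N_*^{-3r-3}$. At stage $N$ put
$$\beta=1/N,\qquad\delta=N^{-3/2},\qquad\eta=\delta^{1-r}/2,\qquad\mathcal R=(I+\eta A)^{-1}.$$
The contraction $z\mapsto\mathcal R((1-\beta)z)$ has a fixed point $\bar z_N\in Z$, and
$$-(\beta/\eta)\bar z_N\in A\bar z_N.\tag{4}$$
Let $z_0$ be the output of the preceding stage, or $0$ at the first stage. Compute $z_{t+1}\in Z$ within $\omega$ of $\mathcal R((1-\beta)z_t)$, for $t_N=\lceil N\log(3/\omega)\rceil$ steps. The output is within $3(1-\beta)^{t_N}+N\omega\le2N\omega$ of $\bar z_N$.

Put $d_t=z_{t+1}-z_t$. We claim that $|d_0|\le C\beta$. This is clear for $N=2$. For later stages, (4) at stage $N/2$ gives $\bar z_{N/2}=\mathcal R((1-\beta')\bar z_{N/2})$ with $\beta'=2^{(3r-1)/2}\beta$. The claim follows because $\mathcal R$ is nonexpansive and $|z_0-\bar z_{N/2}|\le N\omega\le\beta$.

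All iterates are bounded, so (F1) gives
$$|d_t|^2+|d_t-(1-\beta)d_{t-1}|^2\le|d_{t-1}|^2+C\omega.$$
Summing, we obtain
$$\sum_{t\ge1}|d_t-(1-\beta)d_{t-1}|^2\le C\beta^2+Ct_N\omega\le C\beta^2.$$
Apply Lemma 3.1 from the starting point $z_t+(1-\beta)d_{t-1}$, or from $z_0$ when $t=0$. The stage then costs at most
$$C\beta^2/\delta^2+Ct_N\log(2/\omega)\le CN\log^2N_*.$$

Finally, if $g\in A(x,y)$, then $L_\lambda(x,y')-L_\lambda(x',y)\le3|g|$ for all $(x',y')\in Z$. Hence $|L_\lambda(x,y)-\phi(\lambda)|\le3|g|$. We have $\beta/\eta=2N^{-(3r-1)/2}$, and $L_\lambda$ is $3$-Lipschitz on $Z$. By (4), the value of $L_\lambda$ at the last output is within $CN_*^{-(3r-1)/2}$ of $\phi(\lambda)$. Take the least $N_*$ for which this is at most $\varepsilon$. □

**Theorem 3.2.** *(Upper Bound) Let $0<\varepsilon\le1/2$. For every admissible pair of order $r$, in any dimension, a deterministic algorithm finds $\hat\phi$ with $\sup_\Lambda|\hat\phi-\phi|\le\varepsilon$ using at most $C\varepsilon^{-\kappa}\log^2(1/\varepsilon)$ evaluations of order $r$.*

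*Proof.* Take an $\varepsilon/2$-net of $\Lambda$ in the $\ell_1$ norm with at most $C\varepsilon^{-(k-1)}$ points. Apply Lemma 3.2 with accuracy $\varepsilon/2$ at each point, and use (2). □

## 4. Self-duality and the lower bound

If $f$ is skew-symmetric, $C_1=C_2$ and $E=D$, then the pair is self-dual [12, 15], and its saddle values vanish. We show that such a pair can be very hard to distinguish from one with $\phi_*\le-3\varepsilon$.

For an integer $T\ge1$ put
$$\gamma=\frac1{4(T+1)},\qquad\nu=2\lceil\log_2(2/\gamma)\rceil+1.$$
For $z=(z_0,z_1,\dots,z_T)$, let $z^{[t]}$ be obtained by setting $z_i=0$ for all $i>t$. We call $z_0$ the *gate*, and say that it is *closed* when $z_0=3$. Part (ii) of the next lemma says that an evaluation uncovers at most $\nu$ new coordinates, and none if both gates are closed.

**Lemma 4.1.** *There are $C^\infty$ convex–concave functions $w_0,w_1$ on $R^{T+1}\times R^{T+1}$, with $w_0$ skew-symmetric, such that the following hold for $\theta\in\{0,1\}$.*

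(i) *$\|\nabla w_\theta\|\le2$, and $\|\nabla^jw_\theta\|\le CT^{j-2}$ for $2\le j\le r+1$.*

(ii) *Let $0\le t\le T$, and let $|z_i|,|z_i'|\le\gamma/8$ for all $i>t$. Then*
$$w_\theta(z,z')=w_0(z^{[t+\nu]},z'^{[t+\nu]})\quad\text{if }t+\nu\le T,\tag{5}$$
$$w_\theta(z,z')=w_0(z^{[t]},z'^{[t]})\quad\text{if }z_0=z_0'=3.\tag{6}$$

(iii) *$w_1((0,2,\dots,2),z')\le-1/4$ for all $z'$.*

(iv) *If $z=(s,0,\dots,0)$ with $0\le s\le3$, then $w_\theta(z,z')\le4$ and $w_\theta(z',z)\ge-4$ for all $z'$. If also $s=z_0'=3$, then $w_\theta(z,z')\le0\le w_\theta(z',z)$.*

*Proof.* **Step 1: construction.** Put $b_i=(T+1-i)\gamma$ for $0\le i\le T+1$, so that $b_0=1/4$ and $b_{T+1}=0$. Let $M=2T+3$, and define affine functions on $R^{T+1}$ by
$$\ell_i(u)=b_i-u_i\quad(1\le i\le T),\qquad \ell_{2T+2-i}(u)=b_i\quad(0\le i\le T+1),\qquad\ell_M(u)=u_0.$$
Set
$$\tau=\max_{1\le j\le M}\ell_j,\qquad\alpha_0=\tau-1,\qquad\alpha_j=\max(\alpha_{j-1},\ell_j),\qquad p_j=\alpha_j-\alpha_{j-1}.$$
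Each $\alpha_j$ is convex, and $\alpha_M=\tau\ge1/4$. The numbers $p_1(u),\dots,p_M(u)$ are nonnegative with sum $1$. Define
$$W_\theta(u,u')=\tau(u)-\tau(u')+\frac12\sum_{i,j}\operatorname{sgn}(j-i)\,p_i(u)p_j(u')-\frac\theta2\,p_{T+1}(u)p_{T+1}(u').\tag{7}$$
The function $W_0$ is skew-symmetric. Summing over one index gives
$$W_0(u,u')=\frac12-\tau(u')+\sum_jp_j(u')\,\frac{\alpha_{j-1}(u)+\alpha_j(u)}2,\tag{8}$$
$$W_0(u,u')=\tau(u)-\frac12-\sum_jp_j(u)\,\frac{\alpha_{j-1}(u')+\alpha_j(u')}2.\tag{9}$$
For $W_1$, the average with $j=T+1$ is replaced by $\alpha_T(u)$ in (8), and by $\alpha_{T+1}(u')$ in (9). Hence both kernels are convex–concave.

More precisely, $W_\theta(\cdot,u')$ is a constant plus a convex combination $\sum_{j=0}^M\omega_j\alpha_j$. Each mass $p_j(u')$ is divided between $\omega_{j-1}$ and $\omega_j$. Therefore
$$\sum_{j=i}^{i'}\omega_j\le\alpha_{i'+1}(u')-\alpha_{i-1}(u')\qquad(1\le i\le i'<M).\tag{10}$$
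The same holds for $-W_\theta(u,\cdot)$, with $u$ in place of $u'$.

Let $V_\theta$ be the envelope (1) of $W_\theta$. Let $w_\theta$ be its smoothing from Lemma 2.1 with $\rho=\gamma/8$. Both operations preserve convexity–concavity and skew-symmetry.

Each $\alpha_j$ is the maximum of the functions $\ell_i$ with $i\le j$ and of all the functions $\ell_i-1$. So at the saddle point $(u,u')$ of (1), the vector $2(z-u)$ is a convex combination of $0,e_0,-e_1,\dots,-e_T$. We may write
$$u_0=z_0-\tfrac12\pi_0,\qquad u_i=z_i+\tfrac12\pi_i\quad(1\le i\le T),\qquad\pi_i\ge0,\quad\sum_{i=0}^T\pi_i\le1.\tag{11}$$
For $i\ge1$, the number $\pi_i$ is at most the sum of those $\omega_j$ for which $\ell_i$ or $\ell_i-1$ is an active piece of $\alpha_j$ at $u$. The same description holds for $u'$, with numbers $\pi_i'$. Together with Lemma 2.1, this proves (i).

**Step 2: decay along the coordinates.** Assume that $|z_i|,|z_i'|\le\gamma/4$ for all $i>t$. By (11),
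$$\ell_i(u),\ \ell_i(u')\le b_i+\gamma/4<1/4\qquad(t<i\le T+1).\tag{12}$$
Let $t<i\le T$. Since $\ell_i(u)<\tau(u)$, the piece $\ell_i-1$ is never active. Since $\ell_{2T+3-i}=b_{i-1}>\ell_i(u)$, the piece $\ell_i$ can be active in $\alpha_j$ only for $i\le j\le2T+2-i$.

At $u'$, all the functions $\ell_j$ with $i\le j\le2T+3-i$ are at most $b_{i-1}$. Thus (10) gives
$$\pi_i\le\alpha_{2T+3-i}(u')-\alpha_{i-1}(u')\le\big(b_{i-1}-\alpha_{i-1}(u')\big)_+.$$
If $i\ge t+3$, then
$$\alpha_{i-1}(u')\ge\ell_{i-2}(u')\ge b_{i-1}+\tfrac34\gamma-\tfrac12\pi'_{i-2}.$$
The same argument applies with the two variables exchanged. Therefore
$$\max(\pi_i,\pi_i')\le\Big(\tfrac12\max(\pi_{i-2},\pi'_{i-2})-\tfrac34\gamma\Big)_+\qquad(t+3\le i\le T).$$
Starting from $\pi_{t+1},\pi'_{t+1}\le1$, the choice of $\nu$ yields
$$\pi_{t+\nu}=\pi'_{t+\nu}=0\quad\text{if }t+\nu\le T.\tag{13}$$

**Step 3: proof of (ii).** For $0\le t'\le T$, let $W^{t'}$ be the kernel (7) with $\theta=0$, formed after replacing $\ell_{t'+1},\dots,\ell_{T+1}$ by $-\infty$. It is convex–concave by (8) and (9). Neither it nor its envelope $V^{t'}$ depends on the coordinates with index above $t'$. Keep the assumption of Step 2 and consider two cases.

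- Suppose $t'=t+\nu\le T$. By (13), $\ell_{t'}(u)\ge b_{t'}-\gamma/4$. By (12), this strictly exceeds $\ell_i(u)$ for $t'<i\le T+1$.
- Suppose $t'=t$ and $z_0,z_0'\ge2$. By (11), $\alpha_0(u)\ge1/2$. By (12), this strictly exceeds $\ell_i(u)$ for $t'<i\le T+1$.

The same inequalities hold at $u'$. In either case the deleted functions affect no $\alpha_j$ near $u$ or $u'$, and $p_{T+1}$ vanishes there. So $W_\theta=W^{t'}$ near $(u,u')$.

A local saddle point of a convex–concave function is global. Hence $V_\theta(z,z')=V^{t'}(z,z')$. Averaging over $\Xi$, whose coordinates are bounded by $\gamma/8$, proves (5) and (6).

**Step 4: proof of (iii) and (iv).** From (1), $V_\theta(z,z')\le\sup_{u'}W_\theta(z,u')$. If $z$ is coordinatewise within $\gamma/8$ of $(0,2,\dots,2)$, then $\tau(z)=1/4$ and $p_j(z)=0$ for $j\le T$. The version of (9) for $W_1$ gives
$$W_1(z,u')\le-\tfrac14-\alpha_{T+1}(u')\le-\tfrac14.$$
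This proves (iii).

By (7), $|W_\theta(u,u')-\tau(u)+\tau(u')|\le1/2$. Hence $V_\theta(z,z')\le\tau(z)+1/4$ and $V_\theta(z',z)\ge-\tau(z)-1/4$, which gives the first part of (iv). By (6) with $t=0$, the function $w_\theta$ vanishes when both gates are closed and all other coordinates are small. Concavity and convexity now give the second part. □

The next lemma provides a quadratic kernel whose saddle point moves a constant distance each time a parameter moves by $4\mu$.

**Lemma 4.2.** *Let $0<\mu\le1/4$, and index coordinates by the integers $j$ with $0\le4\mu j\le1$. There are skew-symmetric quadratic functions $\sigma_t(\xi,\zeta)$, $0\le t\le1$, which are affine in $t$ and satisfy:*

(i) *$\nabla^2_{\xi\xi}\sigma_t=2\mu I$, $\|\nabla^2\sigma_t\|\le C$ and $|\nabla\sigma_t(0,0)|\le C$;*

(ii) *$\sigma_t(\xi,e_j)=\mu|\xi-e_j|^2$ if $t=4\mu j$;*

(iii) *$\sigma_t(\xi,e_j)\ge-4\pi^2\mu$ if $|t-4\mu j|\le4\mu$.*

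*Proof.* With $H$ as in (F3), put $G(t)_{ij}=(t-2\mu(i+j))H_{ij}$ and
$$\sigma_t(\xi,\zeta)=\xi^TG(t)\zeta-2\mu\mathbf 1^T(\xi-\zeta)+\mu(|\xi|^2-|\zeta|^2).$$
We have $G(t)=tH-(\Theta H+H\Theta)/2$, where $\Theta=\operatorname{diag}(4\mu j)$. So $G(t)$ is skew-symmetric with norm at most $2\pi$. Also $2\mu|\mathbf 1|\le1$. This gives (i).

Next, $G(4\mu j)e_j=2\mu(\mathbf 1-e_j)$, which gives (ii). Finally,
$$\sigma_t(\xi,e_j)=\mu|\xi-e_j|^2+(t-4\mu j)(\xi-e_j)^THe_j,$$
and (iii) follows from (F3). □

**Theorem 4.1.** *(Lower Bound) For every sufficiently small $\varepsilon>0$ there are $n\le\varepsilon^{-C}$, a point $x^\circ\in R^n$, a weight $\lambda^\circ\in\Lambda^\circ$, and two families $\mathcal F_0,\mathcal F_1$ of $C^\infty$ kernels with the following properties. Here $C_1=C_2=R^n$ and $E=D=\{0\}$.*

(I) *Every kernel in either family gives an admissible pair of order $r$. The point $(x^\circ,x^\circ,\lambda^\circ)$ is feasible for (PP) and (DP), and both objective vectors are zero.*

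(II) *For $\mathcal F_0$, the pair is self-dual, $\phi\equiv0$, and this point is efficient for (PP).*

(III) *For $\mathcal F_1$, this point is $3\varepsilon$-dominated in (PP), and $\phi_*\le-3\varepsilon$.*

(IV) *Every randomized algorithm that distinguishes the two families needs at least $c\,\varepsilon^{-\kappa}/\log(1/\varepsilon)$ evaluations in $B\times B$. This holds even if each evaluation returns the germ of $f$, and hence its derivatives of all orders.*

*Proof.* **Step 1: the kernels.** Let $T$ be large, and put
$$d=k-1,\qquad a=T^{-(3r-1)/2},\qquad\mu=C_0a.$$
The constant $C_0$ is fixed in Step 2. For a $d$-tuple $J=(j_1,\dots,j_d)$ of indices from Lemma 4.2, put
$$\lambda^J=\Big(4\mu j_1,\dots,4\mu j_d,\ 1-4\mu\sum_lj_l\Big),\qquad\xi_J=(e_{j_1},\dots,e_{j_d}).$$
Reserve one tuple $J^\circ$ with $\lambda^{J^\circ}\in\Lambda^\circ$. Let $\mathcal J$ consist of all other tuples with $\lambda^J\in\Lambda^\circ$. Its cardinality $N$ satisfies $ca^{-d}\le N\le Ca^{-d}$.

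Fix a smooth $\chi:R\to[0,3]$ with $\chi(0)=0$ and $\chi=3$ on $[1/4,\infty)$. Put $g_J(\xi)=\chi(|\xi-\xi_J|^2)$. This gate is closed outside the ball $B_J=\{\xi:|\xi-\xi_J|\le1/2\}$. These balls are disjoint, and the derivatives of $g_J$ up to order $r+1$ are bounded by $C$.

Choose matrices $U_J\in R^{\hat n\times T}$, $J\in\mathcal J$, whose $NT$ columns together are orthonormal. The dimension $\hat n$ is fixed in Step 4. Write $x=(\hat x,\xi)$ and $y=(\hat y,\zeta)$, where $\xi=(\xi^1,\dots,\xi^d)$ and $\zeta=(\zeta^1,\dots,\zeta^d)$. Define
$$z_J(x)=\big(g_J(\xi),\,2\sqrt T\,U_J^T\hat x\big),$$
$$\Omega(x,y)=a\sum_{J\in\mathcal J}w_{\theta_J}(z_J(x),z_J(y))+\frac a8\big(|\hat x|^2-|\hat y|^2\big),$$
$$f_\lambda(x,y)=\Omega(x,y)+\sum_{l=1}^d\sigma_{\lambda_l}(\xi^l,\zeta^l).\tag{14}$$
Expression (14) is affine in $\lambda$ on the unit simplex. It therefore equals $\lambda^Tf$, where $f_i$ is its value at the $i$th vertex.

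Let $f^0$ be the kernel with all $\theta_J=0$. Let $f^J$ be the kernel with $\theta_J=1$ and all other $\theta_{J'}=0$. As $U=(U_J)$ and $J$ vary, these kernels will form $\mathcal F_0$ and $\mathcal F_1$ respectively, after the rescaling in Step 2.

**Step 2: admissibility.** The Hessian in $x$ of $w_{\theta_J}(z_J(x),z_J(y))$ is a positive semidefinite matrix plus $(\partial w_{\theta_J}/\partial z_0)\nabla^2g_J$. The second term acts only on $\xi$, has norm at most $C$, and is nonzero for at most one $J$. By Lemma 4.2(i), we can fix $C_0$ so that
$$\nabla^2_{xx}f_\lambda\succeq\tfrac a4I,\qquad\nabla^2_{yy}f_\lambda\preceq-\tfrac a4I.$$
Thus $f_\lambda$ has a unique saddle point $(\bar x,\bar y)$ on the whole space.

To bound it, put $\tilde J=(\lfloor\lambda_l/(4\mu)\rfloor)_{l\le d}$ and $\tilde x=(0,\xi_{\tilde J})$. At most two summands of $\Omega$ have a gate that is not closed. Lemma 4.1(iv) and Lemma 4.2(iii) therefore give $f_\lambda(\tilde x,y)\le Ca$ and $f_\lambda(x,\tilde x)\ge-Ca$ for all $x,y$. Hence
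$$\tfrac a8\big(|\bar x-\tilde x|^2+|\bar y-\tilde x|^2\big)\le f_\lambda(\tilde x,\bar y)-f_\lambda(\bar x,\tilde x)\le Ca.$$
So $|\bar x|,|\bar y|\le R_0$, for a constant $R_0$ independent of $T$, $\lambda$ and $\hat n$.

We next bound derivatives on $R_0B\times R_0B$. Call $J$ *selected* at $(x,y)$ if $\xi\in B_J$ or $\zeta\in B_J$. At most two indices are selected. By the chain rule and Lemma 4.1(i), the derivatives of orders $1,\dots,r+1$ of a selected summand are bounded by
$$CaT^{r-1}T^{(r+1)/2}=C.$$
The other summands have both gates closed near $(x,y)$, and they depend on mutually orthogonal blocks of variables. For $2\le j\le r+1$, the $j$th derivative of their sum is therefore at most $CaT^{j-2}T^{j/2}\le C$. Their gradients vanish at $\hat x=\hat y=0$, by (6). So the gradient of their sum is at most $CaTR_0\le C$.

The quadratic terms are controlled by Lemma 4.2(i), and $f(0,0)=0$ by (6). Consequently
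$$c_1f(R_0x,R_0y)\tag{15}$$
is admissible for a suitable constant $c_1>0$. We continue with the unscaled kernel, whose evaluations are taken in $R_0B\times R_0B$.

**Step 3: efficiency and domination.** Put $x^\circ=(0,\xi_{J^\circ})$ and $\lambda^\circ=\lambda^{J^\circ}$. Near $(x^\circ,x^\circ)$, every term $w_{\theta_J}$ vanishes by (6). By Lemma 4.2(ii) and skew-symmetry, $\nabla f_{\lambda^\circ}(x^\circ,x^\circ)=0$ and $f(x^\circ,x^\circ)=0$. This proves (I).

The kernel $f^0$ is skew-symmetric, so $\phi\equiv0$. By Theorem 3.1, every feasible point of (PP) has $\lambda^TP\ge0$. Since $\lambda\in\operatorname{int}K^*$, this excludes $-P\in K\setminus\{0\}$. This proves (II).

For $f^J$, take $x^*=(T^{-1/2}U_J\mathbf 1,\xi_J)$. Then
$$z_J(x^*)=(0,2,\dots,2),\qquad z_{J'}(x^*)=(3,0,\dots,0)\quad(J'\ne J).$$
Let $y^*$ maximize $f_{\lambda^J}(x^*,\cdot)$ subject to $\zeta=\xi_J$. The gradient in $\zeta$ also vanishes at $y^*$. Indeed, all gates have zero gradient at $\xi_J$, and the sum of the $\sigma$ terms is $-\mu|\zeta-\xi_J|^2$. Thus $(x^*,y^*,\lambda^J)$ is feasible for (PP).

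Since $\sigma_t(e_j,e_j)=0$ for every $t$, the objective vector at this point is $\Omega(x^*,y^*)\mathbf 1$. By Lemma 4.1(iii) and (iv),
$$\Omega(x^*,y^*)\le-a/4+a/8=-a/8.$$
Choose the largest $T$ with $c_1a/8\ge3\varepsilon$. Then (III) holds for the kernel (15), by Theorem 3.1. Moreover,
$$T\asymp\varepsilon^{-2/(3r-1)},\qquad N\asymp\varepsilon^{-(k-1)},\qquad\nu\asymp\log(1/\varepsilon).\tag{16}$$

**Step 4: indistinguishability.** Choose the orthonormal frame $U$ uniformly at random. Consider an algorithm that makes at most $q\le NT/(20\nu)$ evaluations, and fix its random seed. Extend it arbitrarily to answers that it could not otherwise receive.

We define an auxiliary run, with counters $t_J$ that start at $0$. At each query, add $\nu$ to the counter of every selected index. The first $\min(t_J,T)$ columns of $U_J$ are called *revealed*. Answer with the germ of the kernel obtained from $f^0$ by replacing all unrevealed columns by zero. Call $J$ *exhausted* once $t_J>T$. At most $2q\nu/T\le N/10$ indices become exhausted.

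Call a query *blind* if every column $b$ that was unrevealed before the query satisfies
$$2\sqrt T\,|b^T\hat x|<\gamma/8,\qquad2\sqrt T\,|b^T\hat y|<\gamma/8.$$
Each query of the auxiliary run is determined by the columns revealed earlier. Given those columns, an unrevealed column is uniform on a sphere in a subspace of dimension at least $\hat n-NT$. Hence $\mathbb E(b^T\hat x)^2\le R_0^2/(\hat n-NT)$, and likewise for $\hat y$. By Markov's inequality and a union bound, the probability that some query is not blind is at most
$$\frac{512\,qNT^2R_0^2}{\gamma^2(\hat n-NT)}.$$
This is at most $1/10$ for $\hat n=\lceil CN^2T^5\rceil$. The total dimension is then polynomial in $1/\varepsilon$.

Suppose that all queries are blind. Near each query, apply (5) to the selected indices that are not exhausted. Apply (6) to the unselected indices that are not exhausted. For exhausted indices, all columns are revealed. It follows that each auxiliary answer is the true germ of $f^0$. It is also the true germ of $f^J$, for every $J$ that is never exhausted. By induction on the queries, the runs on $f^0$ and on each such $f^J$ coincide with the auxiliary run.

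Now choose $J\in\mathcal J$ uniformly and independently. With probability at least $4/5$, the algorithm gives the same output on $f^0$ and $f^J$. Averaged over $U$, $J$ and the seed, its two success probabilities sum to at most $6/5$. A successful algorithm would give a sum of at least $4/3$. So more than $NT/(20\nu)$ evaluations are needed, and (16) proves (IV). □

**Theorem 4.2.** *(Exact Exponent) Let $k\ge2$ and $r\ge1$. Consider admissible pairs of order $r$ in all dimensions, and either of the following tasks:*

(i) *find $\phi$ within $\varepsilon$, uniformly on $\Lambda$;*

(ii) *find the single number $\phi_*$ within $\varepsilon$.*

*For either task, and for deterministic or randomized algorithms, the least sufficient number $\mathcal N(\varepsilon)$ of evaluations of order $r$ in $B\times B$ satisfies*
$$\frac{c\,\varepsilon^{-(k-1)-2/(3r-1)}}{\log(1/\varepsilon)}\le\mathcal N(\varepsilon)\le C\,\varepsilon^{-(k-1)-2/(3r-1)}\log^2(1/\varepsilon)$$
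*for all sufficiently small $\varepsilon$.*

*Proof.* Theorem 3.2 solves (i), and a solution of (i) solves (ii). A solution of (ii) distinguishes the two families of Theorem 4.1. □

## 5. Special Cases

(i) For $r=1,2,3$, the exponents are $k$, $k-3/5$ and $k-3/4$. As $r$ grows, they decrease strictly to $k-1$.

(ii) Suppose that $f$ does not depend on $y$ and that $K=R^k_+$. Then $\phi$ is concave, so $\phi_*$ is attained at a vertex of the simplex. It is found by $k$ applications of Lemma 3.2. The factor $\varepsilon^{-(k-1)}$ in task (ii) therefore comes from the two-sided structure of a symmetric pair.

(iii) Theorem 4.1 uses $E=D=\{0\}$ and componentwise convex–concave kernels. It applies to any wider class containing these kernels, such as the $K$-$\eta$-convex kernels with the same bounds. It covers every scheme whose correction terms are built from derivatives of $f$ at evaluated points of $B\times B$.

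(iv) Replacing $f(x,y)$ by $-f(y,x)$ gives the same results for efficiency in (DP) and for $\max_\Lambda\phi$.

## 6. Conclusions

For admissible multiobjective symmetric dual programs in unrestricted dimension, the cost of finding the weighted optimal values is now known up to logarithms, for every order and every number of objectives. It is the cost of one saddle problem multiplied by the size of an $\varepsilon$-grid of weights. Higher order improves only the first factor. Recognizing an efficient point obeys the same lower bound.

Several questions are not settled here. The bounds differ by a factor $\log^3(1/\varepsilon)$. The lower bound needs a dimension that grows polynomially with $1/\varepsilon$, and it restricts evaluations to the unit ball. No upper bound is claimed for general $\eta$-convex kernels or for the efficiency test.

## References

[1] N. Agarwal, E. Hazan, Lower bounds for higher-order convex optimization, Proceedings of the Conference on Learning Theory (2018), 774–792.

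[2] H. H. Bauschke, P. L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer (2017).

[3] M. S. Bazaraa, J. J. Goode, On symmetric duality in nonlinear programming, Operations Research, **21** (1973), 1–9.

[4] L. Chen, C. Liu, L. Luo, J. Zhang, Solving convex-concave problems with $\tilde O(\epsilon^{-4/7})$ second-order oracle complexity, Proceedings of the Conference on Learning Theory (2025).

[5] G. B. Dantzig, E. Eisenberg, R. W. Cottle, Symmetric dual nonlinear programs, Pacific Journal of Mathematics, **15** (1965), 809–812.

[6] W. S. Dorn, A symmetric dual theorem for quadratic programs, Journal of the Operations Research Society of Japan, **2** (1960), 93–97.

[7] J. C. Duchi, P. L. Bartlett, M. J. Wainwright, Randomized smoothing for stochastic optimization, SIAM Journal on Optimization, **22** (2012), 674–701.

[8] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, Journal of Approximation Theory, **10** (1974), 227–236.

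[9] S. K. Gupta, N. Kailey, Second-order multiobjective symmetric duality involving cone-bonvex functions, Journal of Global Optimization, **55** (2013), 125–140.

[10] C. Guzmán, A. Nemirovski, On lower complexity bounds for large-scale smooth convex optimization, Journal of Complexity, **31** (2015), 1–14.

[11] B. Halpern, Fixed points of nonexpanding maps, Bulletin of the American Mathematical Society, **73** (1967), 957–961.

[12] N. Kailey, Sonali, Higher-order symmetric duality in nondifferentiable multiobjective optimization over cones, Filomat, **33** (2019), 711–724.

[13] Y. Li, H. Zhang, C. Zhang, W. Wu, C. Zheng, C. Fang, H. Li, Z. Lin, Near-optimal higher-order oracle complexity for convex–concave minimax optimization, arXiv:2609.28246 (2026).

[14] O. L. Mangasarian, Second and higher-order duality in nonlinear programming, Journal of Mathematical Analysis and Applications, **51** (1975), 607–620.

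[15] B. Mond, R. W. Cottle, Self-duality in mathematical programming, SIAM Journal on Applied Mathematics, **14** (1966), 420–423.

[16] R. D. C. Monteiro, B. F. Svaiter, Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems, SIAM Journal on Optimization, **22** (2012), 914–935.

[17] H. L. Montgomery, R. C. Vaughan, Hilbert's inequality, Journal of the London Mathematical Society (2), **8** (1974), 73–82.

[18] A. Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, SIAM Journal on Optimization, **15** (2004), 229–251.

[19] A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).

[20] Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Mathematical Programming, **185** (2021), 1–35.

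[21] R. T. Rockafellar, Monotone operators associated with saddle-functions and minimax problems, Proceedings of Symposia in Pure Mathematics, **18**, Part 1 (1970), 241–250.

[22] M. V. Solodov, B. F. Svaiter, A hybrid projection-proximal point algorithm, Journal of Convex Analysis, **6** (1999), 59–70.

[23] S. K. Suneja, S. Aggarwal, S. Davar, Multiobjective symmetric duality involving cones, European Journal of Operational Research, **141** (2002), 471–479.

[24] B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Advances in Neural Information Processing Systems, **29** (2016).

[25] B. H. Zhang, T. Sandholm, Exponential lower bounds on the double oracle algorithm in zero-sum games, arXiv:2405.06797 (2024).
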